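\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}

\parskip=\medskipamount

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Random Hierarchical Matrices beyond Local Constancy: Eigenvectors and Recurrence of
Polymers on Disordered Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

We consider hierarchical matrices of size $N$ whose diagonal entries are the energies of
directed polymers on a disordered tree. The off-diagonal entries are independent bounded
centered variables divided by the ultrametric distance. Such matrices appear when a locally
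constant Parisi matrix of zero slope is perturbed without changing its basin-to-basin rates.
We assume that the block energies have a density of bounded variation and the site energies a
bounded density. For every nonzero coupling we prove that the infinite matrix has pure point
spectrum if the energy difference of two polymers is a transient random walk, and purely
singular continuous spectrum if it is recurrent. In the recurrent case the logarithm of a
typical eigenvector component is asymptotic to an explicit multiple of a polymer local time.
If moreover the disorder has rapidly decreasing tails, a typical eigenvector distributes its
weight over the polymer paths according to a Brownian bridge, and its entropy is given by a
closed formula of order $\sqrt{\ln N}$.

\end{abstract}

\maketitle

Much of the interest in random matrices with a spatial structure concerns their eigenvectors.
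The borderline case is that of entries which fall off as the inverse volume spanned by two
sites. Levitov observed that a level then has the same chance to find a resonant partner on
every length scale. Counting these resonances predicts eigenvectors that occupy a fractional
power of the number of sites \cite{levitov,me}. The hierarchical version of this problem is
the critical ultrametric ensemble \cite{for}. Localization for every faster power decay was
proved in \cite{sw}. The recursion postulated by the resonance counting was analyzed in
\cite{fkw}, where it is asked whether some hierarchical matrix produces it. Couplings with an
imposed logarithmic correction have been studied, without proofs, in \cite{cggl}. In all these
works the diagonal entries are independent.

A different kind of disorder comes from diffusion in hierarchical energy landscapes \cite{os}.
Avetisov, Bikulov and Nechaev \cite{abn} gave one random barrier to each block of a kinetic
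Parisi matrix. The eigenvalues of such a ``locally constant Parisi'' (LCP) matrix are sums
along the paths of a tree. At zero landscape slope ($\alpha=0$ in their notation) the rates on
level $k$ are of order $p^{-k}$, and these sums become the energies of directed polymers on a
disordered tree \cite{ds}. They suggested that the polymers then make the space of states
``lacunary'', with regions from which there is no escape. Rigorous results on the spectral
density and on Poisson statistics were obtained later, for positive slopes, in
\cite{bgms,bbp}.

Local constancy, however, fixes the eigenvectors in advance: they are the same compactly
supported wavelets for all barriers. To find out whether the polymers really confine a mode,
one has to let the entries fluctuate inside the blocks. Our starting point is that zero slope
is also Levitov's borderline. Resonances then spread the modes, while the polymer energies
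detune the blocks more and more as the level grows. We determine exactly which effect wins and
compute the size of the modes. We know of no earlier result on this competition.

Let us define the model. Take $p\ge2$. The $N=p^{\Gamma}$ sites are the leaves of a $p$--adic
tree. A block of level $k$ contains $p^k$ sites, $B_k(x)$ is the one containing $x$, and
$|x,y|$ is the least $k$ with $y\in B_k(x)$. We use three independent families of independent
identically distributed variables, with the following {\em standing assumptions}. Each block
of level $k\ge1$ has an energy $u_B$, whose density $\rho$ is of bounded variation. Each site
has an energy $v_x$ with a bounded density $f$. Each pair of sites has a bounded variable
$\omega_{xy}=\omega_{yx}$ of mean zero and variance one, for instance a random sign. For a
coupling $b>0$ put
\be
H_{xx}=v_x+S_{\Gamma}(x),\qquad H_{xy}=b\,p^{-|x,y|}\,\omega_{xy}\quad(x\ne y),\qquad
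S_k(x)=\sum_{j=1}^{k}u_{B_j(x)} .
\label{model}
\ee
Thus $H_{xx}$ is the energy of the polymer that joins $x$ to the root.

To see the kinetic meaning of \eq{model}, let each site be a basin of two states $s=\pm1$,
which exchange at rate $v_x/2$. For $x\ne y$ with smallest common block $B$, let the rate
between $(x,s)$ and $(y,s')$ be
\be
\tfrac12\,p^{-|x,y|}\left(c_B-b\,ss'\omega_{xy}\right).
\label{rates}
\ee
These rates are non-negative when $v_x\ge0$ and $c_B\ge b\sup|\omega|$. For $b=0$ and $p=2$ they
form the LCP matrix of \cite{abn} with zero slope. The term with $b$ changes no basin-to-basin
rate, so it does not affect functions that are even in $s$. On odd functions the generator
acts as $-H$, with $u_B=(1-p^{-1})c_B$. Hence $H$ describes half of the relaxation modes. At
$b=0$ each of these modes occupies a single basin.

To pass to infinite volume, fix a site $o$, let the tree grow above it, and write $B_k=B_k(o)$
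and $S_k=S_k(o)$. Let $H_B$ be the matrix \eq{model} built on the block $B$ alone. Then
$A_k=H_{B_k}-S_k$ is a principal submatrix of $A_{k+1}$, and these matrices define a
self-adjoint operator $A$ (see below).

Let $\rho_k$ be the density of $S_k$, and introduce
\be
\Lambda_{\Gamma}(x)=\sum_{k=1}^{\Gamma}\rho_k\big(S_k(x)\big),\qquad
L_{\Gamma}=\Ex\Lambda_{\Gamma}(x)=\sum_{k=1}^{\Gamma}\int\rho_k(y)^2\,dy .
\label{localtime}
\ee
The quantity $\Lambda_\Gamma(x)$ measures how often an independent polymer has the same energy
as the polymer of $x$. One has $L_\infty=\infty$ exactly when the difference of two independent
copies of $S_k$ is a recurrent walk.

The eigenvalues $\lambda_n$ of $H$ are almost surely simple. Let $\Psi_n$ be the normalized
eigenvectors. A {\em typical pair} $(n,x)$ is obtained by drawing the matrix, choosing $n$
uniformly, and then choosing $x$ with probability $\Psi_n(x)^2$.

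{\bf Theorem 1.} {\em Under the standing assumptions, for every $b>0$:

(i) If $L_\infty<\infty$, then $A$ has almost surely pure point spectrum, and for a typical
pair $\ln\Psi_n(x)^2$ is tight as $\Gamma\to\infty$.

(ii) If $L_\infty=\infty$, then $A$ has almost surely purely singular continuous spectrum.}

{\bf Theorem 2.} {\em Under the standing assumptions, let $L_\infty=\infty$. For a typical
pair, in probability as $\Gamma\to\infty$,
\be
\frac{-\ln\Psi_n(x)^2}{\Lambda_\Gamma(x)}\longrightarrow\kappa=2\sqrt{2\pi}\,(1-p^{-1})\,b .
\label{main}
\ee
Both $\Lambda_\Gamma/L_\Gamma$ and $L_\Gamma/\Lambda_\Gamma$ are tight.}

For example, let $\Pb(|u|>y)\sim{\rm const}\cdot y^{-\beta}$ with $0<\beta<2$. By the stable
local limit theorem, $\int\rho_k^2$ is of order $k^{-1/\beta}$. The transition therefore lies
at $\beta=1$, whatever the coupling. The modes are localized for $\beta<1$, while
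$-\ln\Psi_n(x)^2$ is of order $\ln\ln N$ for $\beta=1$ and of order $(\ln N)^{1-1/\beta}$ for
$1<\beta<2$.

We say that the disorder has {\em light tails} if, in addition, $\rho(y)=O(|y|^{-m})$ for every
$m$ and $v_x$ has all moments. This includes the Gaussian and log-normal laws used in
\cite{abn}. Let $\bar u$ and $\sigma^2$ be the mean and the variance of $u_B$. Let
$Y_x\in C[0,1]$ be the piecewise linear path with
\be
Y_x(k/\Gamma)=\frac{S_k(x)-k\bar u}{\sigma\sqrt\Gamma},\qquad\mbox{and put}\qquad
e_n=\frac{\lambda_n-\Gamma\bar u}{\sigma\sqrt\Gamma}.
\ee
Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function.

{\bf Theorem 3.} {\em Assume light tails. Let $U$ be bounded and uniformly continuous on
$C[0,1]$, and let $\bar U(e)$ be its mean over the Brownian bridge from $0$ to $e$. Then, as
$\Gamma\to\infty$,
\be
\frac1N\sum_n\Ex\Big|\sum_x\Psi_n(x)^2\,U(Y_x)-\bar U(e_n)\Big|\longrightarrow0 .
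\label{bridge}
\ee
The entropies ${\cal S}_n=-\sum_x\Psi_n(x)^2\ln\Psi_n(x)^2$ satisfy
\be
\frac1N\sum_n\Ex\left|\frac{{\cal S}_n}{\sqrt\Gamma}-\frac{\kappa}{\sigma}\,
\frac{\Phi(e_n)\big(1-\Phi(e_n)\big)}{\varphi(e_n)}\right|\longrightarrow0 .
\label{entropy}
\ee}

So an arbitrarily weak violation of local constancy spreads a typical mode, in the sense of
entropy, over $\exp({\rm const}\sqrt{\ln N})$ sites. This is more than any power of $\ln N$ and
less than any power of $N$. Confinement survives along atypical polymers.

{\bf Theorem 4.} {\em Assume light tails. Fix the energies of the blocks containing $o$ in any
way such that $\liminf_k|S_k/k-\bar u|>0$, and keep all other variables random. Then the
spectral measure of $A$ at $o$ is almost surely pure point.}

The proofs follow the norm of a solution at fixed energy while blocks are attached one by one,
as is done for the hierarchical Anderson model \cite{krit}. The polymer energies dilute the
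spectrum of a large block, so that resonances become rare. We show that the pair resonances of
\cite{levitov,me} then account for the growth of the norm to leading order.

Below, $C$ and $c$ denote positive constants that depend on $p$, $b$ and the three laws, and
$\|\cdot\|_2$ is the Hilbert--Schmidt norm of a matrix. We need three standard facts. The first
concerns random walks with a bounded density \cite{petrov,lindvall}. With
$a_k=\|\rho_{\lceil k/5\rceil}\|_\infty+k^{-2}$,
\be
k^{-2}\le a_k\le Ck^{-1/2},\qquad \sum_{k=1}^{\Gamma}a_k\le CL_\Gamma,\qquad
\|\rho_k(\cdot+y)-\rho_k\|_{L^1}\to0\quad\mbox{for each }y .
\label{walk}
\ee
The middle bound holds because $\|\rho_k\|_\infty$ is non-increasing and
$\|\rho_{2k}\|_\infty\le\int\rho_k^2$. Note also that bounded variation gives
$\sum_J\sup_J\rho\le C$ for any partition of the line into unit intervals $J$.

Second, let $K_B$ consist of the entries $H_{xy}$ whose smallest common block is $B$, of level
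$k\ge1$. Always $\|K_B\|\le C$, and by the usual bound for independent entries \cite{versh},
\be
\Pb\left(\|K_B\|>Cp^{-k/2}\right)\le C\exp(-p^k).
\label{norm}
\ee
Hence $A$ is a direct sum of finite matrices plus the almost surely norm convergent series
$\sum_kK_{B_k}$. It is essentially self-adjoint on finitely supported vectors, and $A_k\to A$ in
the strong resolvent sense.

Third, we use the weak type inequality for the Hilbert transform \cite{stein,aw}. For real
$t_i$ and vectors $w_i$ in a Hilbert space,
\be
{\rm Leb}\Big\{t:\Big\|\sum_i\frac{w_i}{t_i-t}\Big\|>y\Big\}\le\frac Cy\sum_i\|w_i\| .
\label{weak}
\ee
If $t$ is restricted to a unit interval $J$, one may replace $\|w_i\|$ on the right by
$\|w_i\|/(1+\dist(t_i,J))$. To see this, apply \eq{weak} to the poles within distance one of
$J$ and bound the other terms directly. We call this the local form of \eq{weak}. Likewise, for
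a matrix $Q$ with $\im Q\le0$ and a complex vector $g$,
\be
{\rm Leb}\left\{t:|g^T(Q+t)^{-1}g|>y\right\}\le C\|g\|^2/y .
\label{weak2}
\ee

We now pass from eigenvectors to a fixed energy. For a finite set $\Omega\ni o$, let $A_\Omega$
be the restriction of $A$ to $\Omega$. Let $G_\Omega(z)$ be the resolvent of
$A_{\Omega\setminus\{o\}}$, extended by zeros. Let $\psi$ solve $(A_\Omega-z)\psi=0$ away from
$o$, with $\psi(o)=1$. Define $\Sigma$ and $R$ by
\be
(A_\Omega-z)\psi=\big(v_o-\Sigma(z)\big)\delta_o,\qquad R(z)=\|\psi\|^2 .
\ee
None of $\psi$, $\Sigma$, $R$ depends on $v_o$. The spectral measure at $o$ has Stieltjes
transform $1/(v_o-\Sigma)$. Expanding $\psi$ in the eigenvectors of $G_\Omega$ gives
\be
\im\Sigma(E+i\eta)=\eta R(E+i\eta),\qquad
\frac{R(E)}{1+\eta^2\|G_\Omega(E)\|^2}\le R(E+i\eta)\le R(E).
\label{mono}
\ee
A subscript $k$ will refer to $\Omega=B_k$, and the subscript $\infty$ to the limit
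$k\to\infty$ at $\eta>0$.

The integral over $v_o$ of the spectral measure at $o$ is Lebesgue measure \cite{simonwolff}.
Therefore, for every function $\Theta\ge0$ of the energy and of all variables except $v_o$,
\be
\Ex\sum_n\Psi_n(o)^2\,\Theta(\lambda_n-S_\Gamma)=\Ex\int f\big(\Sigma_\Gamma(E)\big)\,
\Theta(E)\,dE .
\label{palm}
\ee
At $E=\lambda_n-S_\Gamma$ the vector $\Psi_n$ is proportional to $\psi_\Gamma$, and
$\Psi_n(o)^2=1/R_\Gamma(E)$. By symmetry the left side of \eq{palm} is an average over a typical
pair, with $x$ moved to $o$. The spectral measure at any site has second moment at most $C$
about the diagonal entry of that site. Hence $\lambda_n-S_\Gamma$ is tight.

Since $f$ is bounded, it is enough to prove statements in probability when $E$ is {\em uniform
on an arbitrary unit interval $I$ and independent of the matrix}. From now on $\Pb$ and $\Ex$
include this average. The constants in Lemmas 1--3 do not depend on $I$.

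We pass from $B_k$ to $B_{k+1}$ in $p-1$ {\em steps of level $k$}. Each step joins one block $B$
of level $k$ to the current set $\Omega$, and a prime marks the quantities after the step. Let
$\cF$ be generated by $E$ and by the variables of all sites, pairs and blocks inside $\Omega$.
Let $W$ be the $\Omega\times B$ submatrix of $A$. Its entries are $q\,\omega_{xy}$ with
$q=bp^{-k-1}$. The three objects $\cF$, $W$ and $H_B$ are independent. Write
$H_B=H_B^\circ+u_B$; for $k=0$ the site energy plays the role of $u_B$. Put
\be
G_1=G_\Omega,\qquad G_2=(H_B-S_k-z)^{-1},\qquad G'=G_{\Omega\cup B}.
\ee
The resolvent identity and the Schur complement formula give, for $g$ supported in $B$,
\be
\psi'=\psi-G'W^T\psi,\qquad \Sigma'-\Sigma=\psi^TWG'W^T\psi,\qquad
G'g=(1-G_1W)(Q+u_B)^{-1}g,
\label{step}
\ee
where $Q=H_B^\circ-S_k-z-W^TG_1W$. Averaging over $u_B$ with \eq{weak2}, and then over $W$, we get
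\be
\Pb\big(|\Sigma'-\Sigma|>y\,\big|\,\cF\big)\le Cp^{-k}R(z)/y\qquad(\im z\ge0).
\label{sigma}
\ee

At $z=E$ define the dimensionless sizes
\be
M_i=p^{-k}\big(\|G_i\|_2+|\Tr G_i|\big),\qquad i=1,2 .
\ee
Let $Z$ be an $\cF$--measurable matrix with rows indexed by $\Omega$. Diagonalize $Q$ in
\eq{step}. By the Cauchy--Schwarz inequality, the residues of $G'W^TZ$ as a function of $u_B$
have total norm at most $(p^{k/2}+\|G_1W\|_2)\|W^TZ\|_2$. Using \eq{weak} and averaging over $W$,
we find
\be
\Pb\big(\|G'W^TZ\|_2>y\,\big|\,\cF\big)\le C(1+M_1)\|Z\|_2/y .
\label{crude}
\ee

{\bf Lemma 1.} {\em For $k\ge1$ the mean spectral density $\nu_k$ of $H_B$, normalized to mass
one, is at most $Ca_k$. Both $\Pb(M_1>y)$ and $\Pb(M_2>y\,|\,\cF)$ are at most $Ca_k^{0.99}/y$.}

{\em Proof.} We first show that $H_B^\circ$ and $A_\Omega$ have on average at most $Cp^ka_k$
eigenvalues in any unit interval. We may assume that $k$ is large. Delete the off-diagonal
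entries of levels above $j=\lfloor k/2\rfloor$. By \eq{norm} this moves the eigenvalues by at
most one, except with probability $Ck^{-2}$. What remains is a direct sum over the blocks of
level $j$.

In $H_B^\circ$, each summand is shifted by a sum of at least $\lceil k/5\rceil$ block energies
independent of it. So each eigenvalue has density at most $a_k$. The same holds for the summands
of $A_\Omega$ whose sites satisfy $|o,y|>3k/4$. The other summands contain at most $p^{3k/4}$
sites. This proves the claim, and by interlacing it also holds after the deletion of $o$.

The total number of eigenvalues is at most $p^{k+1}$. For either matrix and any unit interval
$J$ it follows that
\be
\Ex\sum_i\frac{1}{1+\dist(t_i,J)}\le Cp^ka_k\ln(2+a_k^{-1})\le Cp^ka_k^{0.99}.
\label{count}
\ee
Apply the local form of \eq{weak}, with the spectral projections as residues for $\|G_i\|_2$ and
with unit residues for $\Tr G_i$. For $G_1$ the variable is $E$. For $G_2$ it is $E+S_k-u_B$,
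and we sum over $J$ using $\sum_J\sup_J\rho\le C$. The same summation bounds $\nu_k$, which is
the convolution of $\rho$ with the mean spectral measure of $H_B^\circ$. \eop

{\bf Lemma 2.} {\em (i) Let $\eta=yp^{-k}$. With probability at least $1-C/y$, the value of
$R(E+i\eta)$ after every later step, and in the limit, is within a factor $2$ of its value for
$\Omega$. (ii) At $z=E$, each moment of $\ln(R'/R)$ is bounded uniformly over all steps.}

{\em Proof.} Consider a later step, of level $j\ge k$. By \eq{mono} and \eq{sigma}, the relative
change of $R(E+i\eta)$ exceeds $cp^{-(j-k)/2}$ with probability at most $Cp^{-(j-k)/2}/y$. Taking
$c$ small and summing over the steps proves (i).

By (i) and \eq{mono}, $R'/R\ge1/(2+2y^2M_1^2)$ with probability at least $1-C/y$. The upper tail
of $R'/R$ is controlled by \eq{crude} with $Z=\psi$. Since $\Pb(M_1>y)\le C/y$ by \eq{weak}, both
$R'/R$ and $R/R'$ have power tails, uniformly in the step. \eop

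Let $\hat\psi=\psi/\|\psi\|$ at $z=E$. The first order correction in \eq{step} is
\be
\xi=G_2W^T\hat\psi=\sum_m\frac{h_m}{t_m-\tau}\,\chi_m,\qquad X=\|\xi\|^2,\qquad \tau=E+S_k .
\label{xi}
\ee
Here $(t_m,\chi_m)$ are the eigenpairs of $H_B$, and $h_m=\hat\psi^TW\chi_m$ has variance $q^2$
with respect to $W$. By Lemma 1,
\[
\Pb(X>y^2\,|\,\cF)\le p^k\int\min\Big(1,\frac{q^2}{y^2(t-\tau)^2}\Big)\nu_k(t)\,dt\le
\frac{Ca_k}{y}.
\]
Hence
\be
\Ex\big[\ln^r(1+X)\,\big|\,\cF\big]\le C_r\,a_k\qquad(r\ge1).
\label{Xmom}
\ee
The next lemma is the central estimate. It says that all higher orders are negligible compared
with $a_k$.

{\bf Lemma 3.} {\em Let $D=\big\|\psi'/\|\psi\|-\hat\psi+\xi\big\|$ and
$\Delta=\ln(R'/R)-\ln(1+X)$. For $k\ge1$,
\be
\Ex\min(1,D)\le Ca_k^{1.3},\qquad \Ex|\Delta|\le Ca_k^{5/4}.
\ee}

{\em Proof.} Write $a=a_k$. By Lemma 2(ii) and \eq{Xmom} we may assume that $a$ is small. Put
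$K=W+W^T$, $G=G_1\oplus G_2$ and $\xi_j=(GK)^j\hat\psi$, so that $\xi_1=\xi$. Iterating
$G'=G-G'KG$ gives, for even $d$,
\be
\psi'/\|\psi\|=\sum_{j=0}^{d}(-1)^j\xi_j-G'W^TG_1K\xi_{d-1}.
\label{series}
\ee
We take $d=46$. Let $m_j=M_1^{\lfloor j/2\rfloor}M_2^{\lceil j/2\rceil}$, and let $\Ex_W$ be the
average over $W$ alone. We claim that for a unit vector $\chi$ independent of $W$,
\be
\Ex_W\big(\chi^TK\xi_j\big)^2\le C_j\,p^{-2k}m_j^2 .
\label{chaos}
\ee
Indeed, the square contains $2j+2$ variables $\omega$. Each of their indices occupies one slot
of $G_1$, $G_2$, $\chi$ or $\hat\psi$. Expand the average in cumulants. Since $\omega$ is
centered, in each term every summation index occupies at least two slots. An index which
occupies only the two slots of one $G_i$ produces $\Tr G_i$. Every other index occurs in at
least two distinct factors. Repeated use of the Cauchy--Schwarz inequality bounds the sum over
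these indices by the product of the $\ell^2$ norms of the factors. This proves \eq{chaos}.

Summing \eq{chaos} over the eigenvectors of $G_1$ or $G_2$ gives $\Ex_W\|\xi_j\|^2\le C_jm_j^2$.
For $j\ge2$ we have $\min(1,m_j)\le(M_1M_2)^{0.9}+(M_1M_2^2)^{0.45}$. Lemma 1 gives
\be
\Ex(M_1M_2)^{0.9}\le Ca^{1.78},\qquad \Ex(M_1M_2^2)^{0.45}\le Ca^{1.33}.
\label{frac}
\ee
This takes care of the terms $2\le j\le d$ in \eq{series}.

The remainder in \eq{series} has norm at most $Z_1Z_2$, where
\[
Z_1=\big\|G'W^T|G_1|^{1/2}\big\|_2,\qquad Z_2=\big\||G_1|^{1/2}K\xi_{d-1}\big\| .
\]
Put $M_0=p^{-k}\Tr|G_1|$. The energies within $a^2p^{-k}$ of a pole of $G_1$ have measure at most
$Ca^2$. The integral of $M_0$ over the rest of $I$ is at most $Ck\le Ca^{-2}$. Thus
$\Pb(M_0>a^{-4})\le Ca^2$. Combine this with Lemma 1, \eq{frac}, \eq{crude} and \eq{chaos}.
Outside an event of probability $Ca^{1.3}$ we have
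\[
M_0\le a^{-4},\qquad M_1,M_2\le a^{-1},\qquad M_1M_2\le a^{1/2},
\]
\[
Z_1\le a^{-2}(1+M_1)\sqrt{p^kM_0},\qquad Z_2\le a^{-1}\sqrt{p^{-k}M_0}\;m_{d-1}.
\]
As $m_{d-1}=(M_1M_2)^{22}M_2\le a^{10}$, this gives $Z_1Z_2\le2a^2$. The first bound follows.

The vectors $\hat\psi$ and $\xi$ have disjoint supports, so $\|\hat\psi-\xi\|^2=1+X$. Therefore
$|\Delta|\le CD$ when $D\le1/2$. The event $D>1/2$ has probability at most $Ca^{1.3}$, and all
moments of $\Delta$ are bounded by Lemma 2(ii) and \eq{Xmom}. H\"older's inequality gives the
second bound. \eop

It remains to compute the mean effect of one step. For Theorem 3 we also have to record which
polymers the new component $\xi$ occupies. Call a {\em mark} a function $F(x)$ of
$u_{B_1(x)},\dots,u_{B_j(x)}$ with $|F|\le1$, the same function for all $x$. We regard it as a
diagonal matrix. It may vary with $k$, provided that $j\ge k/2$ and $k-j\to\infty$. Let $\mu_x$
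be the spectral measure of $H_B$ at $x$. Let $\nu_k^F$ and $\rho_k^F$ be the densities of the
signed measures $\Ex[F(x)\mu_x]$ and $\Ex[F(x)\delta_{S_k(x)}]$. For $F=1$ these are $\nu_k$ and
$\rho_k$.

{\bf Lemma 4.} {\em For any sequence of marks, $\|\nu_k^F-\rho_k^F\|_{L^1}\to0$.}

{\em Proof.} Compare the spectral measures of $H_B^\circ$ at $x$ before and after deleting the
off-diagonal entries of levels above $j$. Their Fourier transforms at $t$ differ by at most
$|t|$ times the norm of the deleted part. This norm tends to zero in probability by \eq{norm}.
Centered at the common diagonal entry, both measures lie in the weakly compact set of
probability measures with second moment at most $C$. On this set the map $\mu\mapsto\rho*\mu$ is
uniformly continuous into $L^1$. Averaging over $u_B$ is exactly this map, so
$\|\nu_k^F-\rho_{k-j}*\nu_j^F\|_{L^1}\to0$.

Next, $\nu_j^F=\Ex[F\delta_{S_j+\zeta}]$, where the deviation $\zeta$ of the eigenvalue from the
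polymer energy is tight. Hence
\[
\|\rho_{k-j}*\nu_j^F-\rho_k^F\|_{L^1}\le\Ex\|\rho_{k-j}(\cdot-\zeta)-\rho_{k-j}\|_{L^1},
\]
which tends to zero by \eq{walk}. \eop

{\bf Lemma 5.} {\em Let $o(a_k)$ denote a random variable whose mean absolute value is $o(a_k)$.
For a step of level $k$,
\be
\Ex[\ln(1+X)\,|\,\cF]\ge c\,\rho_k(S_k)+o(a_k).
\label{lower}
\ee
If $\Psi_n(x)\to0$ in probability for a typical pair, then for any sequence of marks
\be
\Ex[\ln(1+X)\,|\,\cF]=\frac{\kappa\,\rho_k(S_k)}{p-1}+o(a_k),\qquad
\Ex\Big[\frac{\xi^TF\xi}{1+X}\,\Big|\,\cF\Big]=\frac{\kappa\,\rho_k^F(S_k)}{2(p-1)}+o(a_k).
\label{exact}
\ee}

{\em Proof.} The conditional means depend only on $\tau$ and $\hat\psi$. Both $\tau$ and $S_k$
have density at most $a_k$. By \eq{walk}, $\rho_k^F(\tau)=\rho_k^F(S_k)+o(a_k)$. So we may neglect
every error that is bounded, uniformly in $\hat\psi$, by a function of $\tau$ and $H_B$ whose
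mean integral over $\tau$ tends to zero.

Let $\gamma_m$ be the distance from $t_m$ to the rest of the spectrum of $H_B$. By interlacing,
the matrix with any one site deleted has an eigenvalue within $\gamma_m$ of $t_m$. Apply
\eq{palm} with $\Gamma=k$, and Lemma 1 for $M_1$ with $\Omega=B_k$. We conclude that
$p^k\gamma_m\to\infty$ in probability for a uniformly chosen $m$.

Let $*$ be the index of the eigenvalue nearest to $\tau$, and put
\[
V_m=\ln\Big(1+\frac{q^2}{(t_m-\tau)^2}\Big),\qquad V=\sum_{m\ne*}V_m .
\]
If $m\ne*$, then $|t_m-\tau|\ge\gamma_m/2$. Consequently
\be
\int V_*\,d\tau\le C,\qquad \Ex\int V\,d\tau\le Cq\,\Ex\sum_m\min(1,q/\gamma_m)\to0 .
\label{isolated}
\ee
Write $\xi=\xi_*+\tilde\xi$, where $\xi_*$ is the term $m=*$ of \eq{xi}. Replacing $\xi$ by
$\xi_*$ changes $\Ex_W\ln(1+X)$ by at most $V$, by subadditivity and Jensen's inequality. It
changes $\xi^TF\xi/(1+X)$ by at most
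$C\min(1,\|\tilde\xi\|)\min(1,\|\xi_*\|+\|\tilde\xi\|)$, whose average over $W$ is at most
$C(V+\sqrt{VV_*})$. Both errors are negligible by \eq{isolated}.

The variable $h_m/q=\sum_{x,y}\hat\psi(x)\chi_m(y)\omega_{xy}$ has variance one and a bounded
fourth moment. By the Paley--Zygmund inequality,
\[
\Ex_W\ln(1+X)\ge c\,{\bf 1}\{|t_*-\tau|\le q\}\ge c\sum_m{\bf 1}\{|t_m-\tau|\le q\}-CV .
\]
For any fixed even integrable kernel $\phi$ we have
\be
\Ex\sum_m(\chi_m^TF\chi_m)\,\phi\Big(\frac{t_m-\tau}{q}\Big)
-\frac bp\,\rho_k^F(\tau)\int\phi\;\longrightarrow\;0\quad\mbox{in }L^1(d\tau).
\label{kernel}
\ee
Indeed, the first term is $p^k$ times the convolution of $\nu_k^F$ with $\phi(\cdot/q)$, and
$p^kq=b/p$. The functions $\nu_k^F$ are equicontinuous in $L^1$, since they are convolutions of
$\rho$ with signed measures of mass at most one. So \eq{kernel} follows from Lemma 4. Taking for
$\phi$ the indicator of $[-1,1]$ proves \eq{lower}.

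For \eq{exact}, let $g(y)$ be $\ln(1+y)$ or $y/(1+y)$. After the replacement of $\xi$ by $\xi_*$,
the two quantities to be averaged have the form $(\chi_*^TF\chi_*)\,g(h_*^2/(t_*-\tau)^2)$, with
$F=1$ in the first case. The Wasserstein distance from $h_m/q$ to a standard Gaussian variable
${\cal Z}$ is at most $C\epsilon_m$, where $\epsilon_m=\sum_y|\chi_m(y)|^3$ \cite{cgs}. So
replacing $h_*$ by $q{\cal Z}$ costs at most
\[
\sum_m\min\left(\frac{C\epsilon_m\,q}{|t_m-\tau|},\;2V_m\right).
\]
The hypothesis says that $p^{-k}\Ex\sum_m\epsilon_m\to0$. This error is therefore negligible, by
dominated convergence. We now restore the terms $m\ne*$, at a cost of at most $V$. This gives
the sum in \eq{kernel} with $\phi(s)=\Ex g({\cal Z}^2/s^2)$. Finally $\Ex|{\cal Z}|=\sqrt{2/\pi}$,
and $\int g(s^{-2})ds$ equals $2\pi$ in the first case and $\pi$ in the second. \eop

{\em Proof of Theorems 1 and 2.} Let $\sum'$ denote a sum over all steps from $\{o\}$ to
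$B_\Gamma$. Lemmas 2(ii) and 3, together with \eq{Xmom}, give
\be
\ln R_\Gamma={\sum}'\ln(R'/R),\qquad \Ex{\sum}'|\ln(R'/R)|\le CL_\Gamma\le C\sqrt\Gamma .
\label{total}
\ee
Put $R_\infty(E)=\lim_{\eta\downarrow0}R_\infty(E+i\eta)$. We use the following facts on rank
one perturbations \cite{simonwolff,aw}. If $R_\infty(E)<\infty$ for almost every $E$, then the
spectral measure at $o$ is pure point for almost every $v_o$. If $R_\infty(E)=\infty$ for almost
every $E$, then it has no atoms for almost every $v_o$. If $\im\Sigma_\infty(E+i0)=0$ almost
everywhere, then it is singular. It suffices to treat the site $o$, because a change of origin
only adds a constant to $A$.

Let $L_\infty<\infty$. By \eq{total}, $\sup_kR_k(E)$ is almost surely finite. By \eq{mono} it
bounds $R_\infty(E)$. This proves Theorem 1(i).

Now let $L_\infty=\infty$, and write $L=L_\Gamma$ and $\Lambda=\Lambda_\Gamma(o)$. The ratio
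$\Lambda/L$ has mean one. To bound it from below, take an independent copy $\tilde S_k$ of the
walk, and let $\ell$ count the $k\in[1,\Gamma]$ with $|S_k-\tilde S_k|\le1/2$. By \eq{walk},
$\Ex[\ell\,|\,S]=\Lambda+o(L)$ in mean. The density of $S_k-\tilde S_k$ is at most
$\int\rho_k^2$. So the Markov property at the $m$-th visit gives
$\Ex\ell\le m+\Pb(\ell\ge m)L$. It follows that $\Pb(\ell<\varepsilon L)\le\varepsilon+o(1)$.
Markov's inequality, applied conditionally on $S$, then yields
$\Pb(\Lambda\le\varepsilon^2L)\le2\varepsilon+o(1)$. Thus $L/\Lambda$ is tight.

By Lemma 3, $\Ex\sum'|\Delta|=o(L)$. By \eq{Xmom}, the martingale obtained by subtracting from
each $\ln(1+X)$ its conditional mean has variance at most $CL$. Hence, in mean,
\be
\ln R_\Gamma={\sum}'\,\Ex[\ln(1+X)\,|\,\cF]+o(L).
\label{lln}
\ee
First insert \eq{lower}. Since $L/\Lambda$ is tight, $R_\Gamma\to\infty$ in probability. This
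means that $\Psi_n(x)\to0$ for a typical pair, so we may now insert \eq{exact}. We obtain
\be
\Ex|\ln R_\Gamma-\kappa\Lambda|=o(L),
\label{L1}
\ee
and Theorem 2 follows from \eq{palm}.

By Lemma 2(i) and \eq{mono}, $R_\infty(E)\ge R_k(E)/(2+2y^2M_1^2)$ with probability at least
$1-C/y$. Letting $k\to\infty$ and then $y\to\infty$, we find that $R_\infty(E)=\infty$ almost
surely. With $\eta=kp^{-k}$, the same lemma gives $\im\Sigma_\infty(E+i\eta)\le2\eta R_k(E)$ with
probability tending to one. The right side tends to zero in probability by \eq{total}. The
boundary value $\im\Sigma_\infty(E+i0)$ exists almost everywhere, so it vanishes. This proves
Theorem 1(ii). \eop

{\em Proof of Theorem 3.} By the local limit theorem \cite{petrov}, the density of
$(S_k-k\bar u)/(\sigma\sqrt k)$ tends to $\varphi$, uniformly and in $L^1$. In particular $a_k$ is
of order $k^{-1/2}$, and $L_\Gamma$ is of order $\sqrt\Gamma$.

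We start with \eq{bridge}, and assume $|U|\le1/2$. Fix a small $\delta>0$. Define $Y_x^\delta$ in
the same way as $Y_x$, with $\Gamma$ replaced by $j=\lceil(1-\delta)\Gamma\rceil$. Consider the
mark
\[
F(x)=U(Y_x^\delta)-\bar U\big(Y_x^\delta(1)\big).
\]
In a typical pair, $x$ is uniform and independent of the matrix, and $e_n-Y_x(1)\to0$. By
Donsker's theorem, the mean of $|F(x)-U(Y_x)+\bar U(e_n)|$ vanishes as $\Gamma\to\infty$ and then
$\delta\to0$. So it is enough to prove that $N^{-1}\Ex\sum_n(\Psi_n^TF\Psi_n)^2\to0$. Put
$\theta=\hat\psi^TF\hat\psi$. By \eq{palm}, this mean square equals
\be
\Ex\int f\big(\Sigma_\Gamma(E)\big)\,F(o)\,\theta_\Gamma(E)\,dE .
\label{square}
\ee
By tightness we may treat each unit interval $I$ separately.

Fix a large number $y$ and put $k_0=\Gamma-\lceil y\sqrt\Gamma\rceil$. By \eq{total}, with
probability tending to one we have $R\le p^{k_0/2}$ at all steps. Then \eq{sigma} shows that
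$\Sigma_\Gamma-\Sigma_{k_0}\to0$ in probability. Both functions preserve Lebesgue measure, by the
identity behind \eq{palm}. Approximating $f$ in $L^1$ by a uniformly continuous function, we may
therefore replace $f(\Sigma_\Gamma)$ by $f(\Sigma_{k_0})$ in \eq{square}. This factor and $F(o)$
are bounded and measurable with respect to the field $\cF_{k_0}$ of the set $B_{k_0}$. It
remains to show that $\Ex[\theta_\Gamma|\cF_{k_0}]$ is small.

After rescaling, the signed measure $\Ex[F\delta_{S_j}]$ tends weakly to zero, by Donsker's theorem
and the definition of $\bar U$. Its variation is dominated by the law of $S_j$. For
$k_0\le k\le\Gamma$ the rescaled density $\rho_{k-j}$ tends in $L^1$ to a fixed Gaussian density.
Their convolution is $\rho_k^F$, so $\|\rho_k^F\|_{L^1}\to0$ and $\rho_k^F(S_k)=o(a_k)$. The local
limit theorem also gives $\rho_k(S_k)=\rho_{k_0}(S_{k_0})+o(a_k)$.

At each step,
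\[
\theta'=\frac{\theta+\xi^TF\xi}{1+X}+O\big(\min(1,D)\big).
\]
Use Lemma 3 and the second formula in \eq{exact}, once with the mark $F$ and once with the mark
$1$. Uniformly over the steps above $k_0$, we get
\be
\Ex[\theta'\,|\,\cF]=(1-\pi_0)\,\theta+o(\Gamma^{-1/2}),\qquad
\pi_0=\frac{\kappa\,\rho_{k_0}(S_{k_0})}{2(p-1)},
\ee
with the error measured in mean. The variable $\pi_0$ is $\cF_{k_0}$--measurable, and there are
$(p-1)\lceil y\sqrt\Gamma\rceil$ steps. Hence
\[
\limsup_{\Gamma\to\infty}\,\Ex\big|\Ex[\theta_\Gamma\,|\,\cF_{k_0}]\big|\le
\Ex\exp\Big(-\frac{\kappa\,y\,\varphi({\cal Z})}{2\sigma}\Big).
\]
Letting $y\to\infty$ proves \eq{bridge}.

For the entropy we need Theorem 2 in mean. We claim that for a typical pair
\be
\Ex\big|\ln\Psi_n(x)^2+\kappa\Lambda_\Gamma(x)\big|=o(\sqrt\Gamma).
\label{pairL1}
\ee
Expanding the difference of powers gives
$\|A_{k+1}^m\delta_o-A_k^m\delta_o\|\le m\|K_{B_{k+1}}\|\,\|A_{k+1}\|^{m-1}$. With light tails,
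every moment of $\|A_k\|$ is $O(p^{\varepsilon k})$ for each $\varepsilon>0$. By \eq{norm}, it
follows that all moments of $\lambda_n-S_\Gamma(x)$ are bounded uniformly in $\Gamma$. So the
probability $P_I$ that this energy lies in an integer unit interval $I$ decreases faster than
any power of $\dist(0,I)$.

An event of probability $P$ contributes at most $P\ln(N/P)$ to the mean of $-\ln\Psi_n(x)^2$, by
concavity. Also $\Lambda_\Gamma\le C\sqrt\Gamma$. So the intervals farther than $\Gamma^{1/16}$
from the origin are negligible in \eq{pairL1}. On the other intervals use \eq{palm}. By Lemma 3,
the terms $\Delta$ contribute at most $C\Gamma^{1/16}\Gamma^{3/8}=o(\sqrt\Gamma)$ in total.

What is left is $\sum'\ln(1+X)-\kappa\Lambda$. By \eq{Xmom} its mean square is at most $C\Gamma$,
uniformly in $I$. The interval $I$ therefore contributes at most $C\sqrt{P_I\Gamma}$, which is
summable. For each fixed $I$ the contribution is $o(\sqrt\Gamma)$ by \eq{L1}. This proves
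\eq{pairL1}.

Let $\varphi_t(y)=t^{-1/2}\varphi(y/\sqrt t)$. The functional $U(Y)=\int_0^1\varphi_t(Y(t))\,dt$ is
bounded and uniformly continuous. By the local limit theorem,
$\sigma\Lambda_\Gamma(x)/\sqrt\Gamma-U(Y_x)\to0$ in mean. So \eq{pairL1} and \eq{bridge} show that
${\cal S}_n/\sqrt\Gamma$ is close to $\kappa\bar U(e_n)/\sigma$, in the sense of \eq{entropy}.

To compute $\bar U$, note that $w=\Phi(y/\sqrt t)\big(1-\Phi(y/\sqrt t)\big)$ satisfies
$\partial_tw-\frac12\partial_y^2w=\varphi_t^2$ and tends to zero in $L^1$ as $t\to0$. Duhamel's
formula gives
\be
\varphi(e)\,\bar U(e)=\int_0^1\!\!\int\varphi_t(y)^2\,\varphi_{1-t}(e-y)\,dy\,dt
=\Phi(e)\big(1-\Phi(e)\big).
\ee
This proves \eq{entropy}. \eop

{\em Proof of Theorem 4.} Fix $I$. The constants may now depend on $I$ and on the chosen path,
and we take $k$ large. Consider a site of $\Omega$ with $|o,y|>k/2$ in the matrix
$A_{\Omega\setminus\{o\}}$, or any site of $B$ in the matrix $H_B^\circ-S_k$. Except with
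probability $Ck^{-2}$, its diagonal entry is at distance at least $3ck$ from $I$. Its spectral
measure has a bounded second moment about that entry. Hence each of the two matrices has on
average at most $Cp^kk^{-2}$ eigenvalues within distance $2ck$ of $I$.

The left side of \eq{count} is then at most $Cp^k/k$ for all $J$ within distance $ck$ of $I$. In
the average over $u_B$, the remaining intervals carry total weight $\sum_J\sup_J\rho\le Ck^{-2}$.
So the tail bounds of Lemma 1 hold with $1/k$ in place of $a_k$. Besides these bounds, the proof
of Lemma 3 used only $k^{-2}\le a\le Ck^{-1/2}$ and the uniform moment bounds for $\Delta$, which
remain valid. It gives $\Ex|\Delta|\le Ck^{-5/4}$.

The same eigenvalue count shows that $\nu_k(t)\le Ck^{-2}$ for $|t-\tau|\le1$. Therefore
\[
\Ex[\ln(1+X)\,|\,\cF]\le p^k\int\ln\Big(1+\frac{q^2}{(t-\tau)^2}\Big)\nu_k(t)\,dt\le Ck^{-2}.
\]
Both bounds are summable, so $\sup_kR_k(E)<\infty$ almost surely. We conclude as in Theorem 1(i).
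\eop

Let us compare these results with the lacunary picture of \cite{abn}. Under the unitary
evolution $e^{-itA}$, a state with pure point spectral measure stays forever in a finite set,
up to an arbitrarily small loss. A state with continuous spectral measure leaves every finite
set in time average \cite{aw}. In this sense the polymers do decide whether escape is possible.
For a typical state, though, the criterion is the recurrence of the energy difference of two
polymers, and freezing plays no part in it.

For Gaussian disorder a typical state thus escapes. On the other hand, the survival probability
at time $t>0$ weights a polymer by $e^{-tS_\Gamma}$. A path drawn with the tilted density,
proportional to $e^{-tu}\rho(u)$, has a drift, and so Theorem 4 applies to it. For the Markov
process \eq{rates}, all these statements describe the shape of the relaxation modes. They do not
assert that trajectories are trapped.

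To summarize, we have located the localization transition of the ensemble \eq{model} exactly, for
all couplings, and have expressed its eigenvectors through the polymer paths. The results
concern zero slope and the perturbation \eq{rates}, which preserves the total escape rates. If
all rates fluctuate independently, the diagonal becomes correlated with the off-diagonal
entries, and our proof does not cover that case.

\end{document}
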